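\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lem}[defi]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\avg}[1]{\langle #1\rangle_t}
\newcommand{\vin}{v_{\mathrm{in}}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}

\title{A Logarithmic Speed Limit for the Online Natural Gradient\\
and the Extended Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online natural gradient with learning rate $1/t$ is an extended Kalman
filter. Asymptotic theory predicts an excess risk of order $1/t$. We show
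that on networks $\sum_j a_j\tanh(b_j\cdot u+v_j)$ of any width, including a
single neuron, its worst-case risk is at least of order $(\ln t)^{-3}$. This
holds with high probability, for true parameters that have an invertible
Fisher matrix and lie arbitrarily close to the starting point. The risk is
still logarithmic on average over the filter's own prior.

The cause is general. We determine the limit trajectory of the filter in a
narrow curved valley of the loss. In the time variable $\ln t$, its velocity
is the cube root of the gradient, with a coefficient given by the curvature
of the valley. This yields the exact exponential order of the learning time,
and an upper bound on the time-averaged risk that matches the exponent $3$.
Fading memory with power-law rates does not restore a uniform rate $1/t$.
\end{abstract}

Three properties are usually put forward for the natural gradient. It does
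not depend on the parameterization of the model. It is Fisher-efficient
\cite{Ama98}. And it quickly crosses the plateaus that slow down gradient
descent in neural networks \cite{RS99,APO06,AOKYO18}.

An online learner has no access to the Fisher matrix at the current
parameter, and uses an average over past parameters instead. Ollivier
\cite{Oll18} proved that when this average is updated at the same rate as the
parameter, the resulting algorithm is exactly an extended Kalman filter. This
gives it a fourth justification, as approximate Bayesian inference, and
suggests values for all its hyperparameters. Whether these values actually
help is left open there.

We show that in nonlinear models the averaging changes the dynamics at leading
order. Suppose that the loss has a curved valley, along which each
observation brings a small Fisher information $\eps^2$. Write the excess risk
on the floor of the valley as $\eps^2\Lambda(v)$, and let $\kappa(v)$ be the
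curvature of the floor, measured in the Fisher metric. As $\eps\to0$, the
filter follows the equation
\[
\frac{dv}{d\ln t}=-\left(\frac{\eps^2\Lambda'(v)}{2\kappa(v)^2}\right)^{1/3}
\]
(Theorem~\ref{thm:valley}). The Fisher information in the direction of
motion, by which a natural gradient would divide, has disappeared. The number
of observations needed to reach the optimum is $\exp((\sigma^*+o(1))\,
\eps^{-2/3})$, where $\sigma^*$ is an explicit integral along the valley. The
theorem is about the unmodified, discrete-time, stochastic filter, with a
prior that does not depend on $\eps$.

A fixed tanh network contains such valleys for every small $\eps$. Its
worst-case risk under the filter is therefore logarithmic
(Theorem~\ref{thm:net}). There is no conflict with Fisher efficiency, which
concerns one true parameter as $t\to\infty$. But the true parameters for
which the filter is still on a plateau at time $t$ fill a volume that decays
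only like a power of $\ln t$, so the asymptotic theory is misleading even on
average. Table~\ref{tab} summarizes the orders of magnitude.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
&\emph{Statistical benchmark}&\emph{Kalman filter}\\
\hline
Information per sample along the valley&$\eps^2$&$\eps^{4/3}$ (as estimated)\\
Samples needed to locate the optimum&$\eps^{-2}$&$\exp(\sigma^*\eps^{-2/3})$\\
Time-averaged risk, worst case over $\eps$&$O(\ln t/t)$&$(\ln t)^{-3}$\\
\hline
\end{tabular}
\caption{Learning in a curved valley. The Fisher matrix has condition number
of order $\eps^{-2}$.}
\label{tab}
\end{table}

\paragraph*{Related work.}
The asymptotic efficiency of recursive Gauss--Newton algorithms is classical
\cite{LS83,Ama98}. For nonlinear regression, \cite{CGP20} prove it on the
event of convergence, and observe numerically that the rate $1/t$ is sensitive
to initialization. Caveats about Fisher efficiency are discussed in
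\cite[\S12]{Mar20}. For generalized linear models, \cite{dVW21} bound the risk
of the filter after a convergence time; for a truncated logistic filter they
give an exponentially large upper bound on this time. That a step $c/t$ with
too small a constant $c$ is very slow is well known \cite{NJLS09}, and
estimating the Fisher matrix is meant to remove this very problem. The analyses
of plateaus in \cite{RS99,APO06,AOKYO18} use the Fisher matrix at the current
parameter.

The mechanism behind our results has been known qualitatively in robotics:
Jacobians evaluated at changing estimates make an extended Kalman filter gain
information in directions where the data contain none
\cite{JU01,HD07,HMR08}. Those works concern unobservable directions. Here the
direction is weakly observable, and we compute the motion that results. For
the role of narrow curved valleys in batch least squares, see \cite{TMS11}. We
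know of no earlier limit law of this kind, nor of a logarithmic lower bound
for the filter on a fixed network.

The proofs borrow the view of the filter as incremental least squares
\cite{Ber96}, the usual telescoping of covariance matrices from the theory of
recursive least squares, and the argument by complex poles for the linear
independence of tanh units \cite{Fuk96}.

\paragraph*{Perspectives.}
Our theorems are local, as is the theory of Fisher efficiency: the filter is
started near the valley, with a small prior covariance. Valleys of dimension
greater than one are not treated, and an output bias in the network would
produce one. Recurrent models and general process noise are not treated
either. For fading memory we prove only a lower bound
(Proposition~\ref{prop:fading}), which we do not claim to be sharp. The
mechanism suggests that the Fisher matrix should be renewed faster than the
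parameter moves, contrary to what the Kalman correspondence recommends.

\paragraph*{Organization of the text.}
Section~\ref{sec:setting} defines the algorithm and curved valleys.
Section~\ref{sec:valley} derives the limit law heuristically, then states and
proves it. Section~\ref{sec:net} deals with neural networks and fading memory.
The Appendix gives a criterion for recognizing a curved valley.

\section{Problem setting, Kalman filter, curved valleys}
\label{sec:setting}

\subsection{Problem setting}

The inputs $u_t$ are i.i.d.\ in a compact set. A model with parameter
$\theta\in\R^d$ predicts $\hat y=h(\theta,u)$, which is the mean parameter of
a regular exponential family $p(y|\hat y)$ with sufficient statistics $T(y)$
and invertible covariance matrix $R(\hat y)$. For regression with standard
Gaussian noise, $T(y)=y$ and $R=\Id$. The observations are drawn from the
model, $y_t\sim p(\cdot|h(\theta^*,u_t))$.

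The \emph{risk} $L(\theta)$ is the expected log-loss of $\theta$ minus that of
$\theta^*$. With $H=\partial h/\partial\theta$, the Fisher matrix and the
gradient of the risk are
\begin{equation}\label{eq:FL}
F(\theta)=\E_u\big[H^\top R^{-1}H\big],\qquad
\nabla L(\theta)=\E_u\big[H^\top R^{-1}(h(\theta,u)-h(\theta^*,u))\big].
\end{equation}

\paragraph*{General notation.}
Gradients are column vectors, and cube roots are real. The letters $c$ and $C$
denote positive constants that may change from line to line. We write
$f\asymp g$ for $cg\le f\le Cg$.

\subsection{The online natural gradient as a Kalman filter}

We give the prior the weight of $t_0$ observations, and start the clock at
the integer $t_0$. Thus the prior has mean $\theta_{t_0}$ and covariance
$P_{t_0}=(t_0J_0)^{-1}$. The positive definite matrix $J_0$ is arbitrary, and
is fixed throughout. For $t>t_0$ the static extended Kalman filter reads
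\begin{equation}\label{eq:ekf}
P_t^{-1}=P_{t-1}^{-1}+\hat F_t,\qquad \theta_t=\theta_{t-1}-P_t\,g_t,
\end{equation}
where $\hat F_t=H_t^\top R_t^{-1}H_t$ and $g_t=H_t^\top R_t^{-1}(\hat
y_t-T(y_t))$ are evaluated at $(\theta_{t-1},u_t)$. In terms of
$J_t=P_t^{-1}/t$, this is the online natural gradient
\begin{equation}\label{eq:ng}
J_t=(1-\eta_t)J_{t-1}+\eta_t\hat F_t,\qquad
\theta_t=\theta_{t-1}-\eta_tJ_t^{-1}g_t
\end{equation}
with $\eta_t=1/t$. Larger rates $\eta_t$ correspond to a filter with fading
memory \cite[Thm.~2 and Prop.~3]{Oll18}.

\subsection{Curved valleys}

Split the parameter as $\theta=(x,v)\in\R^{d-1}\times\R$, and let $I$ be a
compact interval. We consider models $h^\eps$, true parameters
$\theta^*_\eps$ and curves $\Gamma_\eps(v)=(\chi_\eps(v),v)$, $v\in I$, indexed
by $\eps\in[0,\eps_0]$. The input law and the exponential family are fixed. We
assume that $h^\eps$ and all its $\theta$-derivatives are continuous in
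$(\eps,\theta,u)$ for $\theta$ in a neighborhood of $\Gamma_0(I)$, and that
$\chi_\eps$ and all its derivatives are continuous in $(\eps,v)$. The index
$\eps$ is often omitted.

\begin{defi}[Curved valley]\label{def:valley}
Such a family is a \emph{curved valley}, with floor $\Gamma_\eps$, if the
following holds for all $\eps\in[0,\eps_0]$ and $v\in I$.
\begin{enumerate}
\item At $\Gamma_\eps(v)$ we have $\partial L/\partial x=0$, and the block
$B_\eps(v)=F_{xx}$ of the Fisher matrix is positive definite.
\item At $\Gamma_\eps(v)$ we have $F\succeq c\eps^2\Id$ and
$\Gamma_\eps'(v)^\top F\,\Gamma_\eps'(v)\le C\eps^2$.
\item $\theta^*_\eps=\Gamma_\eps(v^*)$ for a fixed interior point $v^*$ of
$I$. Moreover $L(\Gamma_\eps(v))=\eps^2\Lambda_\eps(v)$, where
$\Lambda_\eps\to\Lambda_0$ in $C^2(I)$ and $(v-v^*)\Lambda_0'(v)\ge
c(v-v^*)^2$.
\item The \emph{curvature} $\kappa(v)=\big(\chi_0''(v)^\top
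B_0(v)\chi_0''(v)\big)^{1/2}$ does not vanish.
\end{enumerate}
\end{defi}

For $\eps=0$, all points of the floor give the same law to the data. For small
$\eps>0$ the model is regular at $\theta^*_\eps$, and the risk decreases along
the floor all the way to $\theta^*_\eps$.

\paragraph*{An example: a linear model in curved coordinates.}
Take standard Gaussian noise, no input, and
\begin{equation}\label{eq:toy}
h^\eps(x,v)=(x+v^2/2,\ \eps v),\qquad \chi(v)=-v^2/2.
\end{equation}
Then $\kappa=1$ and $\Lambda_\eps(v)=(v-v^*)^2/2$. In the coordinates
$(x+v^2/2,v)$ this model is linear, and a Kalman filter run in those
coordinates has risk $O(1/t)$ uniformly in $\eps$.

\paragraph*{An example: ranging with a short baseline.}
A target $\theta^*$ on the unit circle of $\R^2$ is located from its distances
$h^\eps(\theta,u)=|\theta-\eps u|$ to nearby beacons, with standard Gaussian
noise. If $u$ is centered with identity covariance, Lemma~\ref{lem:floor}
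applies to the arc $x=\sqrt{1-v^2}$, $v\in I\subset(-1,1)$. It gives a curved
valley with $\Lambda_0(v)=\frac12|\Gamma_0(v)-\theta^*|^2$.

\section{The Kalman filter in a curved valley}
\label{sec:valley}

\subsection{The limit law: heuristics}

Without noise, \eqref{eq:ng} becomes $J\,d\theta/d\ln t=-\nabla L$, where $J$
is the average of $F$ over the past. Suppose that the filter follows the floor
at a small speed $z=dv/d\ln t$. At an earlier time $s$, it was at a distance
$z\ln(t/s)$ behind. The floor had another direction there, so that the present
tangent $\Gamma'(v_t)$ points slightly into the wall. The old Fisher matrix
gives this tangent a squared norm of about $\kappa^2z^2\ln^2(t/s)$.

The mean of $\ln^2(t/s)$ over $s\le t$ is $2$. So the filter believes that the
information along the valley is $2\kappa^2z^2+O(\eps^2)$, and its equation of
motion is
\[
\big(2\kappa^2z^2+O(\eps^2)\big)\,z=-\eps^2\Lambda'.
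\]
Hence $z$ is of order $\eps^{2/3}$, and the true information $\eps^2$ is
negligible compared with the spurious one.

Two difficulties stand in the way of a proof. The past never becomes
negligible, so we must show that the filter settles at this speed and does not
oscillate. Also, during a first period whose length diverges as $\eps\to0$, we
have no useful lower bound on $J_t$, so we cannot assume that the steps tend
to zero.

\subsection{Statement of the limit law}

As $\eps\to0$, the law of each observation converges in total variation. We
can therefore couple the runs so that, for every $n$, the data up to time $n$
coincide with those of the run $\eps=0$ with probability tending to $1$. Write
$\theta_t=(x_t,v_t)$, and set $\theta_s=\theta_{t_0}$ for $1\le s<t_0$.

\begin{thm}[Limit law in a curved valley]\label{thm:valley}
Consider a curved valley, an interior point $\vin$ of $I$, and $\delta>0$. Fix
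a prior with $\theta_{t_0}$ close enough to $\Gamma_0(\vin)$ and $t_0$ large
enough. Then there are a constant $C$ and, for all small $\eps\ge0$, events
$\G_\eps$ of probability at least $1-\delta$, such that the filter
\eqref{eq:ekf} has the following properties.
\begin{enumerate}
\item For $\eps=0$, on $\G_0$, the mean $\frac1t\sum_{s\le t}v_s$ converges to
a random point $v_\infty\in I$.
\item Let $\mathsf v(\sigma)$, $\sigma\ge0$, be the solution of
\begin{equation}\label{eq:law}
\mathsf v'=\phi(\mathsf v),\qquad \mathsf v(0)=v_\infty,\qquad
\phi=-\left(\frac{\Lambda_0'}{2\kappa^2}\right)^{1/3}.
\end{equation}
Then, as $\eps\to0$,
\[
\sup_{t\ge\eps^{-C}}\big|\theta_t-\Gamma_0\big(\mathsf v(\eps^{2/3}\ln
t)\big)\big|\to0.
\]
\item Let $N_\eps\ge t_0$ be the first time from which on
$L(\theta_t)\le\eps^3$. Then
\[
\eps^{2/3}\ln N_\eps\to\sigma^*:=\left|\int_{v_\infty}^{v^*}
\left(\frac{2\kappa(v)^2}{|\Lambda_0'(v)|}\right)^{1/3}dv\right|.
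\]
\item On $\G_\eps$ we have $\frac1t\sum_{s\le t}L(\theta_s)\le C(\ln t)^{-3}$
for all $t\ge t_0$. If $\eps>0$, then $\theta_t\to\theta^*_\eps$ on $\G_\eps$.
\end{enumerate}
The limits in 2 and 3 are in probability on $\G_0\cap\G_\eps$: the probability
that this event occurs and that the error exceeds a given positive number
tends to $0$.
\end{thm}

The solution of \eqref{eq:law} is unique. It moves towards $v^*$, reaches it
at time $\sigma^*$, and stays there. The law of $v_\infty$ does not depend on
$v^*$, since $v^*$ has no effect on the data when $\eps=0$. So the filter
first stops at a point of the floor unrelated to the truth, and then needs
exponentially many observations to correct this.

For the model \eqref{eq:toy}, $\sigma^*=3(|v_\infty-v^*|/2)^{2/3}$. With
$\eps=10^{-3}$ and $|v_\infty-v^*|=1$, the leading term of $\ln N_\eps$ is
about $189$. In linear coordinates, the time scale for the same problem is
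$10^6$ observations.

\subsection{Proofs for the limit law}

Put $r=x-\chi_\eps(v)$. We work in the tube $\{v\in I,\ |r|\le\rho\}$, and
$\tau$ denotes the first time at which $\theta_t$ is outside it. The radius
$\rho<1$ is small, with $[\vin-3\rho,\vin+3\rho]\subset I$. It will be fixed in
Lemma~\ref{lem:variance}; before that, any dependence of a constant on $\rho$
is shown. In the lemmas, constants do not depend on $\eps$, $t$, $t_0$ or
$\theta_{t_0}$, and $\eps$ and $1/t_0$ are assumed small.

In the coordinates $(r,v)$ we have, on the tube,
\begin{gather}
F_{rr}=B(v)+O(|r|),\quad F_{rv}=O(|r|+\eps),\quad
F_{vv}=O(|r|^2+\eps^2),\label{eq:Fexp}\\
L_r=B(v)r+O(|r|^2+\eps|r|),\quad L_v=\eps^2\Lambda_\eps'(v)+O(|r|^2),\quad
L-\eps^2\Lambda_\eps(v)\asymp|r|^2.\label{eq:Lexp}
\end{gather}
Indeed, for a unit vector $e$, the quantity $(e^\top Fe)^{1/2}$ is the $L^2$
norm of $R^{-1/2}He$, and so is Lipschitz in $\theta$. With
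Definition~\ref{def:valley} and Cauchy--Schwarz, this gives \eqref{eq:Fexp}.
By integration along the floor, $h(\Gamma(v),\cdot)-h(\theta^*,\cdot)$ is
$O(\eps)$ in $L^2$. So by \eqref{eq:FL} the Hessian of $L$ on the floor is
$F+O(\eps)$. Since $L_r$ vanishes on the floor, so does $L_{rv}$, and
\eqref{eq:Lexp} follows. Finally, $\Lambda_\eps$ and $\Lambda_\eps'$ vanish at
$v^*$, so that $\Lambda_\eps\asymp(\Lambda_\eps')^2\asymp(v-v^*)^2$.

We write $\avg{f_s}=\frac1t\sum_{s=1}^tf_s$ for averages over the past, and
\[
L_t=L(\theta_t),\quad p_t=\tr P_t,\quad D_t=\nabla L_t^\top J_t^{-1}\nabla
L_t,\quad\omega_t=(t_0/t)^{1/3}.
\]
The sequence $p_t$ is nonincreasing. The first lemma contains all the
probabilistic estimates.

\begin{lem}[Removing the noise]\label{lem:noise}
On an event $\G_\eps$ of probability at least $1-Ct_0^{-1/3}$, there is a
sequence $\tilde L_t$ such that, for $t_0\le s\le t\le\tau$,
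\begin{equation}\label{eq:steps}
\Big|\theta_t-\theta_s+\sum_{j=s}^{t-1}P_j\nabla L_j\Big|\le
Cp_s^{1/3},\qquad|\tilde L_t-L_t|\le Cp_t^{1/3},
\end{equation}
and, for $t_0\le t<\tau$,
\begin{gather}
\tilde L_{t+1}\le\tilde L_t-D_t/t,\label{eq:descent}\\
J_t=\avg{F(\theta_s)}+O(\omega_t),\qquad
\avg{\nabla L_s+F(\theta_s)(\theta_t-\theta_s)}=O(\omega_t).\label{eq:normal}
\end{gather}
In particular $|\theta_{t+1}-\theta_t|\le Cp_t^{1/3}$ for $t<\tau$.
\end{lem}

\begin{proof}
All increments below are set to $0$ for $t>\tau$. Let $A=R_t^{-1/2}H_t$ and
$e_t=R_t^{-1/2}(\hat y_t-T(y_t))$, so that $g_t=A^\top e_t$. The matrix
$\Sigma=\Id+AP_{t-1}A^\top$ lies between $\Id$ and $C\Id$, and the Woodbury
identity gives
\[
P_{t-1}-P_t=P_{t-1}A^\top\Sigma^{-1}AP_{t-1},\qquad
P_tA^\top=P_{t-1}A^\top\Sigma^{-1}.
\]
Therefore, with $k_t=(p_{t-1}-p_t)(1+|e_t|^2)$,
\[
|P_{t-1}g_t|^2+|P_tg_t|^2+|(P_{t-1}-P_t)g_t|\le Ck_t.
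\]
With the martingale increments $m_t=P_{t-1}(g_t-\nabla L_{t-1})$, we have
\[
\theta_t-\theta_{t-1}=-P_{t-1}\nabla L_{t-1}-m_t+(P_{t-1}-P_t)g_t.
\]
Let $S_i$ be the first time at which $p_t\le2^{-i}$. The matrix $P_t$ does not
depend on $y_t$, and $e_t$ has a bounded second moment given the past and
$u_t$. By telescoping, $\E\sum_{t>S_i}(k_t+|m_t|^2)\le C2^{-i}$. By the Markov
and Doob inequalities, all partial sums after $S_i$ of $k_t$, of $m_t$ and of
$\nabla L_{t-1}^\top m_t$ have norm at most $2^{-i/3}$, except with
probability $C2^{-i/3}$. These series also converge almost surely.

Take a union bound over the $i$ with $2^{-i-1}<p_{t_0}$. For a given $s$, use
the $i$ with $2^{-i-1}<p_s\le2^{-i}$. This proves \eqref{eq:steps} for
$\tilde L_t=L_t+\sum_{j>t}(Ck_j-\nabla L_{j-1}^\top m_j)$. The steps are then
small, so Taylor's formula applies and gives \eqref{eq:descent}.

Next, $P_t^{-1}\theta_t-P_{t-1}^{-1}\theta_{t-1}=\hat F_t\theta_{t-1}-g_t$.
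Summing yields
\[
t_0J_0(\theta_t-\theta_{t_0})+\sum_{s=t_0+1}^t\big(g_s+\hat
F_s(\theta_t-\theta_{s-1})\big)=0.
\]
The sums of $g_s$, $\hat F_s$ and $\hat F_s\theta_{s-1}$ differ from the sums
of their conditional expectations by martingales whose increments have bounded
variance. By Doob's inequality on dyadic intervals, these are at most
$t^{2/3}$ for all $t\ge t_0$, except with probability $Ct_0^{-1/3}$. The prior
and the shift of indices contribute $O(t_0)$. Dividing by $t$ gives
\eqref{eq:normal}.
\end{proof}

From now on we work on $\G_\eps$, and the argument is deterministic. By
Cauchy--Schwarz, and because $J_t$ is bounded,
\begin{equation}\label{eq:D}
D_t\ge\frac{(e^\top\nabla L_t)^2}{e^\top J_te}\quad\text{for all
}e\ne0,\qquad D_t\ge c|r_t|^2.
\end{equation}
We describe the past by its moments. Let $\bar v_t=\avg{v_s}$ and
$z_t=v_t-\bar v_t$, and put
\[
V_t=\avg{(v_s-\bar v_t)^2},\quad M_t=\avg{(v_s-\bar v_t)^3},\quad
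W_t=\avg{(v_t-v_s)^2}=z_t^2+V_t.
\]
They satisfy the recursions
\begin{equation}\label{eq:moments}
\begin{gathered}
\bar v_t-\bar v_{t-1}=\frac{z_t}{t-1},\qquad
tV_t-(t-1)V_{t-1}=\frac t{t-1}z_t^2,\\
tM_t-(t-1)M_{t-1}=z_t^3-3z_tV_{t-1}-\frac{z_t^3}{(t-1)^2}.
\end{gathered}
\end{equation}

Let us expand the vector $X_s=\nabla L_s+F(\theta_s)(\theta_t-\theta_s)$ of
\eqref{eq:normal}. Put $w_s=v_t-v_s$ and
\[
q_s=\chi(v_t)-\chi(v_s)-\chi'(v_s)w_s=\tfrac12\chi''(v_t)w_s^2+O(|w_s|^3).
\]
As a tangent vector at $\theta_s$, the difference $\theta_t-\theta_s$ has
$(r,v)$-components $(r_t-r_s+q_s,\,w_s)$. With $B_s=F_{rr}(\theta_s)$, the
expansions \eqref{eq:Fexp}--\eqref{eq:Lexp} give
\begin{align}
X^r_s&=B_s(r_t+q_s)+O\big((|r_s|+\eps)(|r_s|+|w_s|)\big),\label{eq:Xr}\\
X^v_s&=\eps^2\Lambda_\eps'(v_s)+
O\big((|r_s|+\eps)(|r_s|+|r_t|+w_s^2+\eps|w_s|)\big).\label{eq:Xv}
\end{align}
Pairing \eqref{eq:normal} with the $x$-directions and with $\Gamma'(v_t)$, we
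obtain
\begin{equation}\label{eq:two}
\avg{X^r_s}=O(\omega_t),\qquad
\avg{(\chi'(v_t)-\chi'(v_s))^\top X^r_s+X^v_s}=O(\omega_t).
\end{equation}
The first equation shows that moving along a curved floor pushes the filter
up the wall.

\begin{lem}[Effects of curvature]\label{lem:curv}
Let $t_0\le n\le t<\tau$, and suppose that the $v_s$, $n\le s\le t$, lie in an
interval of length $\rho$. Put $\omega=(n/t)^{1/3}$. If $\rho$ is small enough,
then
\begin{gather}
\avg{|r_s|^2}\le C(\rho^2V_t+\eps^4+\omega^2),\label{eq:c1}\\
\big|r_t+\tfrac12\chi''(v_t)W_t\big|\le C\rho
W_t+C_\rho(\eps^2+\omega),\label{eq:c2}\\
\lambda_{\min}(J_t)\ge cV_t-C(\eps^2+\omega),\label{eq:c3}\\
\Gamma'(v)^\top J_t\,\Gamma'(v)\le C\big((v-\bar
v_t)^2+V_t+\eps^2+\omega\big)\quad\text{for all }v\in I.\label{eq:c4}
\end{gather}
\end{lem}

\begin{proof}
Let $\mathcal R_t=\avg{|r_s|^2}$. By \eqref{eq:Xr} and \eqref{eq:two},
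\begin{equation}\label{eq:xeq}
\avg{B_s}\,r_t+\avg{B_sq_s}=O\Big(\mathcal R_t+\eps^2+\sqrt{(\mathcal
R_t+\eps^2)W_t}+\omega_t\Big).
\end{equation}
The same holds at earlier times, and $B_s\succeq c\Id$. So $|r_s|\le
C(W_s+\mathcal R_s+\eps^2+\omega_s)$ for all $s\le t$; for $s\le t_0$ this is
trivial. We square this inequality and sum over $s\le t$.

Hardy's inequality bounds the $\ell^2$ norm of the running means of a sequence
by twice the $\ell^2$ norm of the sequence. It gives $\sum\mathcal
R_s^2\le4\rho^2\sum|r_s|^2$, which is absorbed by the left side. By
\eqref{eq:moments}, $sV_s$ lies between $\sum_{j\le s}z_j^2$ and twice this
sum. So Hardy's inequality also gives $\sum W_s^2\le C\sum z_s^4$. As
$|z_s|\le\rho+C\min(1,n/s)$, the last sum is at most $C(\rho^2tV_t+n)$.
Finally $\sum\omega_s^2\le3t\omega^2$. This proves \eqref{eq:c1}.

The right side of \eqref{eq:xeq} is now at most $C\rho
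W_t+C_\rho(\eps^2+\omega)$. For $s\ge n$ we have $B_s=B(v_t)+O(\rho)$ and
$|w_s|\le\rho$, while the other times have total weight at most $\omega^3$.
This proves \eqref{eq:c2}.

A vector $e=(e_x,e_v)$ has components $(e_x-\chi'(v_s)e_v,\,e_v)$ at
$\theta_s$. If $|e|=1$, it follows from \eqref{eq:Fexp} and \eqref{eq:normal}
that $e^\top J_te$ lies between two constant multiples of
$\avg{|e_x-\chi'(v_s)e_v|^2}$, up to an error $O(\mathcal R_t+\eps^2+\omega)$.
With \eqref{eq:c1}, this gives \eqref{eq:c4}. If $|e_v|$ is below a small
constant, the average is at least $1/4$. Otherwise it is at least $c$ times
the variance of $\chi'(v_s)$. This variance is at least $cV_t-C\omega$, because
$|\chi'(v)-\chi'(v')|\ge c|v-v'|$ when $|v-v'|\le\rho$. With \eqref{eq:c1}
again, this gives \eqref{eq:c3}.
\end{proof}

The next lemma handles the first period. Either the past is concentrated, and
then its mean hardly moves; or it is spread out, and then $P_t$ is small and
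the risk has to decrease.

\begin{lem}[The past concentrates]\label{lem:variance}
Fix $\rho$ small enough. If $t_0\le t<\tau$ and all the $v_s$, $s\le t$, lie
in an interval of length $\rho$, then $V_t\le C(t_0/t+\eps)^c$.
\end{lem}

\begin{proof}
Let $\vartheta_j=K(\eps+\omega_j)$, where the constant $K$ is large, depending
on $\rho$. We may assume $V_t>\vartheta_t$. Let $[s,t]$ be the longest
interval ending at $t$ on which $V_j>\vartheta_j$. As $V_{t_0}=0$, we have
$s>t_0$, and \eqref{eq:moments} gives $V_s\le2\vartheta_s$. For $j\in[s,t]$,
Lemma~\ref{lem:curv} with $n=t_0$ yields
\[
|r_j|\asymp W_j,\qquad L_j\asymp W_j^2,\qquad p_j\le\frac C{jV_j}\le
Cj^{-2/3}.
\]
In particular $|\tilde L_j-L_j|\le\frac12j^{-1/5}$.

We claim that $D_j\ge cL_jW_j/V_j$. If $z_j^2\le V_j$, this follows from
$D_j\ge c|r_j|^2$. Otherwise take $e=\Gamma'(\bar v_j)$ in \eqref{eq:D}. By
\eqref{eq:c4}, $e^\top J_je\le CV_j$. Moreover
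\[
e^\top\nabla L_j=(\chi'(\bar v_j)-\chi'(v_j))^\top L_r+L_v.
\]
By \eqref{eq:Lexp} and \eqref{eq:c2}, the first term is
$\frac12(\chi''^\top B\chi'')z_jW_j$, with a relative error at most
$C\rho+C_\rho/K$. The second is $O(W_j^2)=O(\rho|z_j|W_j)$. So $|e^\top\nabla
L_j|\ge c|z_j|W_j$ for $\rho$ small and $K$ large, and the claim follows.

Put $Y_j=j^2V_j$. For $j\in[s,t]$ we have $j^{5/3}\le Y_j\le j^2$, and by
\eqref{eq:moments},
\[
0\le\ln(Y_j/Y_{j-1})\le CW_j/(jV_j)\le\ln 2.
\]
Choose a small constant $\nu\le1/10$. If $L_j>j^{-1/5}$, the claim and
\eqref{eq:descent} give $\tilde L_{j+1}\le\tilde L_j(Y_{j-1}/Y_j)^\nu$. If not,
$\tilde L_{j+1}\le2j^{-1/5}\le2Y_j^{-\nu}$. Since $Y_{s-1}\ge1$, induction
gives $\tilde L_t\le C(Y_{s-1}/Y_{t-1})^\nu$. Therefore $V_t^2\le CL_t\le
C(Y_s/Y_t)^\nu$. But $Y_s\le2s^2\vartheta_s\le2t^2\vartheta_t$, so that
$V_t^{2+\nu}\le C\vartheta_t^\nu$.
\end{proof}

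Put $\lambda=\eps^{2/3}$, $\ell=\ln(1/\eps)$ and $t_*=\lceil
t_0e^{\ell^3}\rceil$, with $t_*=\infty$ when $\eps=0$.

\begin{lem}[The filter stops]\label{lem:stop}
If $\theta_{t_0}$ is close enough to $\Gamma_0(\vin)$, the filter stays in the
tube up to time $t_*$, and for $t_0\le n\le t\le t_*$,
\[
|v_t-\vin|\le\rho/2,\qquad|\bar v_t-\bar v_n|\le C(t_0/n)^c+C\eps^c.
\]
\end{lem}

\begin{proof}
Let $\mu^2=L_{t_0}+t_0^{-1/3}$, which we can make as small as we wish. Since
$\tilde L$ is nonincreasing, $L_t\le C\mu^2$ for $t<\tau$. Hence $|r_t|$,
$|\nabla L_t|$ and the steps are all $O(\mu)$.

Suppose that $t<\tau$, $t\le t_*$, and that the first inequality holds up to
time $t$. For $n\le n'\le\min(2n,t)$ we have $|\bar v_{n'}-\bar
v_n|\le\sqrt{2V_{n'}}$. Sum this over dyadic intervals, using
Lemma~\ref{lem:variance}. When $\eps>0$ there are $O(\ell^3)$ intervals, so we
get the second inequality after decreasing $c$.

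Let $K$ be a large integer. If $t\le Kt_0$, then \eqref{eq:steps} and $p_j\le
C/t_0$ give $|\theta_t-\theta_{t_0}|\le CK\mu$. If $t\ge Kt_0$, then
\eqref{eq:c2} gives $z_t^2\le C(\mu+\eps^2+K^{-1/3})$, and we use the second
inequality with $n=Kt_0$. In both cases
\[
|v_t-v_{t_0}|\le C(K\mu+\sqrt\mu+K^{-c}+\eps^c).
\]
Choosing first $K$, and then the prior and $\eps$, we get
$|v_t-\vin|\le\rho/4$. The next step is $O(\mu)$, so the induction continues.
\end{proof}

After the first period the noise is negligible. The height of the filter on
the wall must then be paid for by its descent along the floor, and this limits
its speed.

\begin{lem}[Speed limit]\label{lem:speed}
Let $\eps>0$, with the prior as in Lemma~\ref{lem:stop}. There is a time
$t_2\le t_0\eps^{-C}$ such that, for $t_2\le t<\tau$, Lemma~\ref{lem:curv}
applies with $\omega\le2\eps^3$, and
\[
|\tilde L_t-L_t|+|\theta_{t+1}-\theta_t|\le t^{-1/4}\le\eps^5,\qquad
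|r_t|+W_t\le C\eps.
\]
If moreover $t\ge t_0e^{\ell^3/2}$, then $|r_t|+W_t\le C\lambda^2$.
\end{lem}

\begin{proof}
Let $t_1=\lceil t_0\eps^{-20}\rceil$. Call $t\in[t_1,\tau)$ \emph{settled} if
Lemma~\ref{lem:curv} applies at time $t$ with $\omega\le2\eps^3$. By
Lemma~\ref{lem:stop}, all times in $[t_1,t_*]$ are settled.

At a settled time, $J_t\succeq c\eps^2\Id$. Indeed, if
$\lambda_{\min}(J_t)\le\eps^2$, then $V_t\le C\eps^2$ by \eqref{eq:c3}. By
\eqref{eq:moments}, $\sum_{t/2\le s\le t}W_s\le CtV_t$. So by \eqref{eq:c2} we
have $|r_s|\le C\eps^2$ for at least half of these $s$. Since
$\lambda_{\min}(F)^{1/2}$ is Lipschitz and is at least $c\eps$ on the floor,
$F(\theta_s)\succeq c\eps^2\Id$ at those times. The assertion follows from
\eqref{eq:normal}.

Thus $p_t\le Ct^{-9/10}$ at settled times, which gives the first bound of the
lemma at those times. Since $p_t$ is nonincreasing, the weaker bound $\eps^5$
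holds for all $t\in[t_1,\tau)$.

By \eqref{eq:Lexp} and \eqref{eq:D}, $D_j\ge c_0(L_j-\eps^2\Lambda_\eps(v_j))$
for a constant $c_0\in(0,1)$. Fix $t_1\le s\le t<\tau$ and let $E_j=\tilde
L_j-\eps^2\Lambda_\eps(v_t)$. Then \eqref{eq:descent} gives
\[
E_{j+1}\le(1-c_0/j)E_j+C(\eps^5+\eps^2|v_t-v_j|)/j.
\]
Solving this recursion, we find
\begin{equation}\label{eq:energy}
|r_t|^2\le C\Big((s/t)^{c_0}+\eps^5+\eps^2\sum_{j=s}^{t-1}\frac1j\,
(j/t)^{c_0}\,|v_t-v_j|\Big).
\end{equation}
Also, by \eqref{eq:moments}, if $|z|\le Z$ on the time interval $[j,t]$, then
\begin{equation}\label{eq:travel}
|v_t-v_j|\le2Z(1+\ln(t/j)).
\end{equation}

Let $t_2=\lceil t_1\eps^{-4/c_0}\rceil$. For $t_2\le t<\tau$,
\eqref{eq:energy} gives $|r_t|\le C\eps$. If $t$ is settled, \eqref{eq:c2} then
gives $W_t\le C\eps$. Now let $t_*<t<\tau$, and suppose that all earlier times
from $t_1$ on are settled. By \eqref{eq:travel} and the bound on the last step,
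$v$ varies by $O(\ell\sqrt\eps)$ between the times $\lceil\eps^9t\rceil$ and
$t$. So $t$ is settled too. This proves the first part.

For the last assertion, suppose that $|z_j|\le Z$ for all $j\in[s,\tau)$,
where $s\ge t_2$ and $Z\ge\lambda$. By \eqref{eq:energy}, \eqref{eq:travel} and
\eqref{eq:c2}, we have $|r_t|+W_t\le C\eps\sqrt Z$ for $t\ge s\eps^{-4/c_0}$.
So, at the cost of increasing $\ln s$ by $O(\ell)$, the ratio $Z/\lambda$ can
be replaced with $C(Z/\lambda)^{1/4}$, where $C\ge1$. Start from $Z=1$ and
repeat $\lceil\ell\rceil$ times. The ratio becomes bounded, and $\ln s$ has
increased by $O(\ell^2)$.
\end{proof}

We now use the second equation of \eqref{eq:two}. It closes the recursions
\eqref{eq:moments} and determines the speed.

\begin{lem}[Exact speed]\label{lem:drift}
As $\eps\to0$, uniformly on $\G_\eps$ and over $t\ge t_*$ with $2t<\tau$,
\[
\bar v_{2t}-\bar v_t=\lambda\,\big(\phi(\bar v_t)+o(1)\big)\ln2.
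\]
\end{lem}

\begin{proof}
Consider any time $t\in[\eps t_*,\tau)$. By Lemma~\ref{lem:speed} and
\eqref{eq:travel}, we have $|r_s|\le C\lambda^2$ and $|w_s|\le
C\lambda(1+\ln(t/s))$ for all $s\le t$ except a fraction $O(\eps^9)$. Hence
$\avg{|w_s|^k}\le C\lambda^k$ for $k\le4$. Note that
$\lambda^2\ll\eps\ll\lambda$ and $\lambda^3=\eps^2$. Equation \eqref{eq:xeq}
gives $r_t=-\frac12\chi''(v_t)W_t+O(\eps\lambda)$. Inserting this into
\eqref{eq:Xr}--\eqref{eq:two} gives
\[
\tfrac12\kappa(v_t)^2\avg{w_s(w_s^2-W_t)}+\eps^2\Lambda_0'(v_t)=o(\eps^2).
\]
Since $\avg{w_s(w_s^2-W_t)}=2z_tV_t-M_t$, this reads
\begin{equation}\label{eq:closure}
z_tV_t-\tfrac12M_t=\lambda^3\big(2\phi(v_t)^3+o(1)\big).
\end{equation}

Suppose that the lemma fails along a sequence of values $\eps\to0$, of outcomes
and of times $t$. We may assume that $\bar v_t$ converges to some $v$, and we
put $G=2\phi(v)^3$. For $1-\ell\le\sigma\le\ln2$, let $\mathsf z(\sigma)$,
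$\mathsf V(\sigma)$ and $\mathsf M(\sigma)$ be the values of $z/\lambda$,
$V/\lambda^2$ and $M/\lambda^3$ at time $\lfloor te^\sigma\rfloor$. These
functions are uniformly bounded. By \eqref{eq:moments} and Arzel\`a--Ascoli,
along a subsequence $\mathsf V$ and $\mathsf M$ converge locally uniformly on
$(-\infty,\ln2]$ to bounded Lipschitz functions. We keep the same names for
the limits.

The function $e^\sigma\mathsf V$ is nondecreasing. Where $\mathsf V>0$,
\eqref{eq:closure} shows that $\mathsf z$ converges locally uniformly too, and
the limits satisfy
\[
\mathsf z\mathsf V=\tfrac12\mathsf M+G,\qquad\mathsf V'=\mathsf z^2-\mathsf
V,\qquad\mathsf M'=\mathsf z^3-3\mathsf z\mathsf V-\mathsf M.
\]
In terms of the bounded function $\mathsf y=\mathsf z\sqrt{\mathsf V}$, this
system becomes
\begin{equation}\label{eq:planar}
\mathsf y'=-2\mathsf y+G/\sqrt{\mathsf V},\qquad(\mathsf V^2)'=2(\mathsf
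y^2-\mathsf V^2).
\end{equation}
At a zero of $\mathsf V$ we have $\mathsf M=0$, because $M_t^2\le C\lambda^4V_t$
by Cauchy--Schwarz. Then \eqref{eq:closure} forces $G=0$.

Suppose that $G>0$; the case $G<0$ is symmetric. Then \eqref{eq:planar} holds
on the whole half-line. As the solution is bounded, $\mathsf y$ is a weighted
average of the past values of $G/(2\sqrt{\mathsf V})$, and $\mathsf V^2$ is a
weighted average of the past values of $\mathsf y^2$. So the infimum $V_-$ and
the supremum $V_+$ of $\mathsf V$ satisfy
\[
V_-\ge\frac G{2\sqrt{V_+}}>0,\qquad V_+\le\frac G{2\sqrt{V_-}}.
\]
Thus $V_+/V_-\le\sqrt{V_+/V_-}$, and $\mathsf V$ is constant. It follows that
$\mathsf z=(G/2)^{1/3}=\phi(v)$. By \eqref{eq:moments}, $(\bar v_{2t}-\bar
v_t)/\lambda\to\phi(v)\ln2$, a contradiction.

Suppose that $G=0$. If $\mathsf V$ is not identically zero, it is positive
exactly on an interval $(\sigma_0,\ln2]$. There $\mathsf y$ is a multiple of
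$e^{-2\sigma}$. It is bounded, and tends to $0$ at $\sigma_0$ if $\sigma_0$ is
finite, so it vanishes. Then $\mathsf V$ is a multiple of $e^{-\sigma}$, and
vanishes for the same reason. Therefore $\mathsf V\equiv0$, and $|\bar
v_{2t}-\bar v_t|\le\sqrt{2V_{2t}}=o(\lambda)$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valley}]
Fix a prior for which the lemmas hold and $\Pr(\G_\eps)\ge1-\delta$. Constants
may now depend on it. Statement~1 follows from Lemma~\ref{lem:stop}.

\emph{Statement 2.} For fixed $n$, the coupling and the continuity of the
recursion show that $\bar v_n$ tends to its value for $\eps=0$, in probability
on $\G_0$. Let $\eps\to0$ and then $n\to\infty$ in Lemma~\ref{lem:stop}. We
find that $\bar v_t\to v_\infty$ uniformly over $t_2\le t\le t_*$, in
probability on $\G_0\cap\G_\eps$. By Lemma~\ref{lem:speed},
$\theta_t-\Gamma_0(\bar v_t)\to0$ uniformly over $t_2\le t<\tau$. Since
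$\lambda\ln t_*\to0$, this settles the times up to $t_*$.

By Lemma~\ref{lem:drift}, the values of $\bar v$ at the times $2^kt_*<\tau$
form an Euler scheme for \eqref{eq:law}, with step $\lambda\ln2$ and a uniform
error $o(1)$ on $\phi$. Between two such times, $v_t$ varies by $O(\lambda)$.
Outside any neighborhood of $v^*$, the continuous field $\phi$ points towards
$v^*$ and is bounded away from $0$. There, each step increases a primitive of
$1/\phi$ by $(1+o(1))\lambda\ln2$. Once the scheme has entered that
neighborhood, it stays within $O(\lambda)$ of it. In particular $v_t$ stays
away from the ends of $I$, so that $\tau=\infty$. As $1/\phi$ is integrable at
$v^*$, statement~2 follows.

\emph{Statement 3.} We first show that, for $t\ge t_2$,
\begin{equation}\label{eq:PL}
D_t\ge c\min\big(L_t,(\eps^2L_t)^{2/3}\big).
\end{equation}
Let $c_1$ be a small constant. If $|r_t|^2\ge c_1L_t$, use $D_t\ge c|r_t|^2$.
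Otherwise \eqref{eq:Lexp} gives $L_t\asymp\eps^2\Lambda_\eps(v_t)$ and
$L_v^2\ge c\eps^2L_t$. Take $e=\Gamma'(v_t)$ in \eqref{eq:D}. By \eqref{eq:c2}
and \eqref{eq:c4}, $e^\top J_te\le C(|r_t|+\eps^2)$. Hence
\[
D_t\ge c\max\Big(|r_t|^2,\ \frac{\eps^2L_t}{|r_t|+\eps^2}\Big).
\]
This implies \eqref{eq:PL}, whether $|r_t|$ is smaller or larger than
$\eps^2$.

By statement~2, $L_t/\eps^2$ is bounded below at $\lambda\ln t=\sigma$, for any
$0<\sigma<\sigma^*$. This gives the lower bound on $N_\eps$. At $\lambda\ln
t=\sigma^*+\lambda\ln t_*$, statement~2 and Lemma~\ref{lem:speed} give $\tilde
L_t=o(\eps^2)$. As long as $\tilde L_t\ge\eps^4$, \eqref{eq:descent} and
\eqref{eq:PL} show that $(\tilde L_t/\eps^2)^{1/3}$ decreases by at least
$c\lambda/t$ per step. So $\tilde L_t$ falls below $\eps^4$ after a further
increase $o(1)$ of $\lambda\ln t$. From then on $L_t\le\eps^3$.

\emph{Statement 4.} For $t\ge t_2$ we have $L_t\le C\eps^2$, so that
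\eqref{eq:PL} gives $D_t\ge cL_t^{4/3}$. Let $t\ge t_2^2$. If $\tilde
L_j\le2j^{-1/4}$ for some $j\in[\sqrt t,t]$, then $\tilde L_t\le2t^{-1/8}$.
Otherwise $\tilde L_j^{-1/3}$ increases by at least $c/j$ at each step of this
interval. In both cases $L_t\le C(\ln t)^{-3}$, and in particular
$\theta_t\to\theta^*_\eps$. For $t\le t_2^2$, and for all $t$ if $\eps=0$,
\eqref{eq:c1} and Lemma~\ref{lem:variance} give $\avg{L_s}\le
C(t_0/t+\eps)^c$, which is bounded by a negative power of $t$. Summing the two
bounds ends the proof.
\end{proof}

\section{The Kalman filter on neural networks}
\label{sec:net}

\subsection{Statement of the lower bounds}

Consider the network with $m\ge1$ hidden units
\[
\Phi(\theta,u)=\sum_{j=1}^ma_j\tanh(b_j\cdot
u+v_j),\qquad\theta=(a_j,b_j,v_j)_{j\le m}.
\]
The input $u\in\R^k$ is bounded, and its support has nonempty interior. The
model is either regression, with $h=\Phi$ and standard Gaussian noise, or
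binary classification, with $h=1/(1+e^{-\Phi})$.

Let $\theta^\circ$ be any parameter at which the last unit outputs a nonzero
constant, that is, $b_m=0$ and $a_mv_m\ne0$. We take the other units in general
position: $a_j\ne0$, $b_j\ne0$, and no two of the vectors $(b_j,v_j)$, $j<m$,
are proportional.

\begin{thm}[Logarithmic risk on tanh networks]\label{thm:net}
Let $\delta>0$. Run the filter \eqref{eq:ekf} with a fixed prior, with
$\theta_{t_0}$ close enough to $\theta^\circ$ and $t_0$ large enough.
\begin{enumerate}
\item For every neighborhood $U$ of $\theta^\circ$, there is $c>0$ with the
following property. For every large $t$, there is a true parameter $\theta^*\in
U$, with invertible Fisher matrix, such that
\[
\Pr\Big(L(\theta_s)\ge\frac c{(\ln t)^3}\ \text{ for all
}s\in[t/2,t]\Big)\ge1-\delta.
\]
\item If $\theta^*$ is drawn from the prior $\mathcal N(\theta_{t_0},P_{t_0})$,
then for every large $t$,
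\[
\E\,L(\theta_t)\ge c\,(\ln t)^{-3-3k/4}.
\]
\end{enumerate}
\end{thm}

The neighborhood $U$ is chosen after the prior, and one may take
$\theta_{t_0}=\theta^\circ$. So the slowness is not due to a prior that
excludes the truth. By statement~4 of Theorem~\ref{thm:valley}, the exponent
$3$ is exact for the time-averaged risk on the family of true parameters used
in the proof.

Exact Bayesian prediction with the same prior $\pi$ behaves quite differently.
Its expected cumulated risk is at most $-\ln\pi(A)+t\sup_AL$ for every set $A$
\cite{Bar99}. For a ball of radius $t^{-1/2}$ around $\theta^*$, this gives a
time-averaged risk $O(\ln t/t)$, uniformly for $\theta^*$ in a compact set.

\paragraph*{Fading memory.}
The usual cure for a slow filter is to forget old observations. This speeds up
the motion along the valley, but it also increases the noise. No power-law
compromise between the two reaches the rate $1/t$ uniformly.

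\begin{prop}[Fading memory does not restore the rate]\label{prop:fading}
In the regression model, run \eqref{eq:ng} from any initialization, with
$\eta_t=\eta t^{-\beta}<1$, where $\eta>0$ and $0<\beta<1$. Let $U$ be a small
enough ball around $\theta^\circ$. Then for every $\alpha>4/5$ and every
$n\ge t_0$,
\[
\inf_{\theta^*\in U}\ \Pr\big(\theta_t\in U\text{ and }L(\theta_t)\le
t^{-\alpha}\text{ for all }t\ge n\big)=0.
\]
\end{prop}

\subsection{Proofs for neural networks}

Let $v$ be the bias of the last unit, and $\vin$ its value at $\theta^\circ$.
Let $I$ be a compact interval around $\vin$ that does not contain $0$.

\begin{lem}\label{lem:netvalley}
For every interior point $v^*$ of $I$ and every unit vector $e\in\R^k$, the
network has a curved valley, with $h^\eps=h$. Its floor $\Gamma_0$ passes
through $\theta^\circ$ and does not depend on $v^*$ or $e$.
\end{lem}

\begin{proof}
Let $A\ne0$ be the output of the last unit at $\theta^\circ$. Define
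$\hat\Gamma_\eps(v)$ by leaving the other units unchanged and setting
\begin{equation}\label{eq:curve}
a_m=A\coth v,\qquad b_m=\sqrt\eps\,\sinh v\cosh v\;e.
\end{equation}
Let $\theta^*_\eps=\hat\Gamma_\eps(v^*)$. By Taylor's formula, the last unit
outputs
\[
A\big(1+\sqrt\eps\,(e\cdot u)-\eps\sinh^2v\;(e\cdot
u)^2\big)+O(\eps^{3/2}),
\]
and this expansion can be differentiated in $v$.

We check the assumptions of Lemma~\ref{lem:floor}. For classification, all
functions below are multiplied by one positive function of $u$, which changes
nothing. We have
\[
\psi_0(v,u)=-A\,(\sinh^2v-\sinh^2v^*)\,(e\cdot u)^2.
\]
Put $\zeta_j=b_j\cdot u+v_j$. Up to nonzero factors, the $x$-derivatives of $h$
on $\hat\Gamma_0$ are
\[
1,\quad u_i,\quad\tanh\zeta_j,\quad\tanh'\zeta_j,\quad
u_i\tanh'\zeta_j\qquad(i\le k,\ j<m).
\]
Their span does not depend on $v$.

These functions and $(e\cdot u)^2$ are linearly independent. Indeed, suppose
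that $\sum_{j<m}(\gamma_j\tanh\zeta_j+f_j(u)\tanh'\zeta_j)$ is a polynomial on
an open set, with real numbers $\gamma_j$ and real affine functions $f_j$. The
identity extends meromorphically to $\mathbb C^k$. At a generic point of the
hyperplane $\zeta_j=\mathrm i\pi/2$, the other units are holomorphic. The
double pole must cancel there, so $f_j$ is a complex multiple of
$\zeta_j-\mathrm i\pi/2$. As $f_j$ is real and $b_j\ne0$, this forces $f_j=0$.
The simple pole then gives $\gamma_j=0$.

So $\Lambda_0$ is a positive multiple of $(\sinh^2v-\sinh^2v^*)^2$. The
derivative of $\sinh^2$ does not vanish on $I$, which gives the conditions on
$\psi^\perp$ and $\Lambda_0$ in Lemma~\ref{lem:floor}. Finally
$\hat\chi_0''\ne0$, because $\coth''$ does not vanish on $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Let $e$ range over the unit sphere, $v^*$ over a compact neighborhood of
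$\vin$ inside $I$, and $A$ and the other units over a small compact
neighborhood of their values at $\theta^\circ$. The construction is continuous
in these parameters. So the smoothness bounds and the constants in
Definition~\ref{def:valley} and \eqref{eq:Fexp}--\eqref{eq:Lexp} are uniform.
Hence so are $\rho$ and all constants and thresholds in
Lemmas~\ref{lem:noise}--\ref{lem:speed}. After shrinking the range of $A$ and
of the other units, one prior serves for all these valleys.

\emph{Statement 1.} Keep $A$ and the other units as in $\theta^\circ$. For
$\eps=0$ the data do not depend on $v^*$, and so neither do $\G_0$ and
$v_\infty$. Choose $v^*$ such that $\Gamma_0(v^*)$ is interior to $U$ and $v^*$
is not an atom of $v_\infty$. Then choose $\sigma>0$ so small that $|\mathsf
v(\sigma)-v^*|\ge\sigma$ on $\G_0$, except with probability $\delta$.

Given $t$, take $\eps=(\sigma/\ln t)^{3/2}$ and $\theta^*=\theta^*_\eps$. For
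large $t$ this point is in $U$, and its Fisher matrix is invertible by
Definition~\ref{def:valley}. By Theorem~\ref{thm:valley}, with probability at
least $1-4\delta$ we have $|v_s-v^*|\ge\sigma/2$ for all $s\in[t/2,t]$. Then
$L(\theta_s)\ge\eps^2\Lambda_\eps(v_s)\ge c(\ln t)^{-3}$. Replace $\delta$ with
$\delta/4$.

\emph{Statement 2.} On $\G_\eps$, Lemmas~\ref{lem:stop} and~\ref{lem:speed} and
\eqref{eq:travel} give $|v_t-\vin|\le\rho/2+C\lambda\ln t$ for $t<\tau$. Let
$\eps_t=(\sigma/\ln t)^{3/2}$ with $C\sigma\le\rho/4$. Consider the true
parameters with $\eps\in[\eps_t/2,\eps_t]$ and $v^*\in[\vin+\rho,\vin+2\rho]$.
For these, on $\G_\eps$, the filter is still in the tube at time $t$ and
$|v_t-v^*|\ge\rho/4$. So $L(\theta_t)\ge c\eps_t^2$ with probability at least
$1/2$. By \eqref{eq:curve}, as $e$, $A$ and the other units vary, these true
parameters fill a bounded set of volume at least $c\eps_t^{k/2}$. Therefore
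$\E\,L(\theta_t)\ge c\eps_t^{2+k/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fading}]
Take $\theta^*=\theta^*_\eps$ as above, and call $\mathcal E$ the event of the
statement. We may assume that $U$ has diameter at most $\rho$, and that it lies
in the tube for small $\eps$. Let $\pi_{s,t}=\eta_s\prod_{s<j\le t}(1-\eta_j)$.
The telescoping in Lemma~\ref{lem:noise} now gives
\begin{equation}\label{eq:fadnormal}
\prod_{t_0<j\le t}(1-\eta_j)\;J_0(\theta_t-\theta_{t_0})+\sum_{t_0<s\le
t}\pi_{s,t}\big(g_s+\hat F_s(\theta_t-\theta_{s-1})\big)=0.
\end{equation}
We have $\sum_s\pi_{s,t}^2\le C\eta_t$. The prior and the times $s\le t/2$ have
total weight $O(\exp(-ct^{1-\beta}))$.

Suppose first that $\beta<\alpha$, and fix $\eps>0$. On $\mathcal E$ we have
$\theta_t-\theta^*=O(t^{-\alpha/2})$. So the $a_m$-component of
\eqref{eq:fadnormal} gives $S_t:=\sum_s\pi_{s,t}f_s\xi_s=o(\sqrt{\eta_t})$.
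Here $\xi_s$ is the Gaussian noise, and $f_s=\partial h/\partial a_m$ at
$(\theta_{s-1},u_s)$ if $\theta_{s-1}\in U$, while $f_s=1$ otherwise. For small
$U$, $c\le|f_s|\le1$. Given the past at time $t$, the variable
$S_{t+\lceil1/\eta_t\rceil}$ has variance at least $c\eta_t$ and fourth central
moment $O(\eta_t^2)$. By the Paley--Zygmund inequality, its absolute value
exceeds $c\sqrt{\eta_t}$ with conditional probability at least $c$. This
happens infinitely often almost surely, so $\Pr(\mathcal E)=0$.

Suppose now that $\beta\ge\alpha$, and let $\delta>0$. Use the normalized
weights $\pi_{s,t}$, $n<s\le t$, to average over the points $\theta_{s-1}$. When
$\theta_{s-1}\in U$, the martingale increments in \eqref{eq:fadnormal} are
sub-Gaussian. The terms with $s\le n$ are tight as $\eps\to0$. By Azuma's
inequality and a union bound, for all large $n'$ and small $\eps$, the
following holds on $\mathcal E$ except with probability $\delta$: for every
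$t\ge n'$, equation \eqref{eq:xeq} is valid with $t^{-\beta/2}\ln t$ in place
of $\omega_t$.

On $\mathcal E$ we have $|r_s|\le Cs^{-\alpha/2}$. Also $|\avg{B_sq_s}|\ge
cW_t$, because $U$ is small. Hence $W_t\le C(t^{-\alpha/2}\ln t+\eps^2)$. The
weighted mean of $v$ is within $\sqrt{W_t}$ of $v_t$, and moves by
$O(\eta_t\sqrt{W_t})$ per step. Since $\beta+\alpha/4>1$, summation gives
\[
|v_t-v_{n'}|\le C(n')^{-c}+C\eps t^{1-\beta}.
\]
Take $t=\lceil\eps^{-3}\rceil$. The last term is $O(\eps^{2/5})$. On $\mathcal
E$ we have $L(\theta_t)\le\eps^{12/5}$, so $v_t\to v^*$ as $\eps\to0$. The law
of $v_{n'}$ tends in total variation to its law $\Pr_0$ under $\theta^\circ$.
Therefore
\[
\limsup_{\eps\to0}\Pr(\mathcal E)\le\delta+\Pr\nolimits_0\big(|v_{n'}-v^*|\le
2C(n')^{-c}\big).
\]
Apply this to $N$ distinct values of $v^*$ with $\Gamma_0(v^*)$ interior to
$U$. For large $n'$ the events on the right are disjoint, so one of them has
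probability at most $1/N$. As $\delta$ and $N$ are arbitrary, the infimum is
$0$.
\end{proof}

\appendix
\section{Appendix: recognizing a curved valley}

In examples it is easier to exhibit a curve of nearly equivalent parameters
than to compute the floor. Let $h^\eps$ and
$\hat\Gamma_\eps(v)=(\hat\chi_\eps(v),v)$ be as smooth as in
Section~\ref{sec:setting}, with $\hat\chi_0''\ne0$ on $I$. Let
$\theta^*_\eps=\hat\Gamma_\eps(v^*)$, with $v^*$ interior to $I$. Equip
functions of $u$ with the norm $\|f\|^2=\E_u[f^\top R^{-1}f]$, where $R$ is
evaluated at $h^0(\theta_0^*,u)$.

\begin{lem}\label{lem:floor}
Suppose that
$h^\eps(\hat\Gamma_\eps(v),u)-h^\eps(\theta^*_\eps,u)=\eps\psi_\eps(v,u)$,
where $\psi_\eps$ and its $v$-derivatives are continuous up to $\eps=0$.
Suppose that the $x$-derivatives of $h^0$ at $\hat\Gamma_0(v)$ are linearly
independent and span a space $\mathcal S$ that does not depend on $v$. Let
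$\psi^\perp$ be the component of $\psi_0$ orthogonal to $\mathcal S$, and
$\Lambda_0=\frac12\|\psi^\perp\|^2$. If $\partial_v\psi^\perp\ne0$ and
$(v-v^*)\Lambda_0'\ge c(v-v^*)^2$ on $I$, then for small $\eps_0$ the family is
a curved valley, with this $\Lambda_0$ and with $\Gamma_0=\hat\Gamma_0$.
\end{lem}

\begin{proof}
Put $x=\hat\chi_\eps(v)+\eps a$ with $a\in\R^{d-1}$. The rescaled residual
$(h^\eps(\theta,\cdot)-h^\eps(\theta^*_\eps,\cdot))/\eps$ extends continuously
to $\eps=0$, together with its derivatives in $(a,v)$. Its value there is
$\psi_0+(\partial_xh^0)a$.

By \eqref{eq:FL}, the equation $\eps^{-1}\partial_xL=0$ says at $\eps=0$ that
this function is orthogonal to $\mathcal S$. This is an invertible linear
system in $a$. The implicit function theorem gives a solution $a_\eps(v)$ for
small $\eps$, and $a_\eps(v^*)=0$ by local uniqueness. Set
$\chi_\eps=\hat\chi_\eps+\eps a_\eps$. Conditions 1 and 4 of
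Definition~\ref{def:valley} then hold.

On this floor, the rescaled residual tends to $\psi^\perp$ with its
$v$-derivatives. The Kullback--Leibler divergence is a quadratic form in the
residual with smooth coefficients, equal to $\frac12R^{-1}$ when the residual
vanishes. This gives condition~3. Finally,
$H\Gamma_\eps'/\eps\to\partial_v\psi^\perp$, which is nonzero and orthogonal to
$\mathcal S$. So the Gram matrix of $(\partial_xh^\eps,\,H\Gamma_\eps'/\eps)$
is bounded above and below, which gives condition~2.
\end{proof}

\end{document}
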